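\documentclass[twocolumn,conference]{IEEEtran}
\usepackage[T1]{fontenc}
\usepackage{amsmath}
\usepackage{amsthm}
\usepackage{amssymb}

\theoremstyle{plain}
\newtheorem{thm}{Theorem}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\theoremstyle{definition}
\newtheorem{defn}[thm]{Definition}
\newtheorem{example}[thm]{Example}

\newcommand{\M}{\mathcal{M}}
\newcommand{\ip}[2]{\left\langle #1,#2\right\rangle}
\newcommand{\ord}{\operatorname{ord}}

\begin{document}

\title{Proportional Regret on the Stock Market}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Harremo\"es has shown that if the regret of a log-optimal investor is proportional to information divergence for all distributions, then the market is essentially Kelly's horse race. We require proportionality only within a family of strictly positive distributions. For markets with finitely many assets and $n$ outcomes, and families of dimension $d\geq1$, the positive constants that can occur are exactly $1$ if $n\leq2d$, $1/2$ and $1$ if $n=2d+1$, and all of $(0,1]$ if $n\geq2d+2$. The constant $1$ means that, within the family, the investor is paid as a Kelly gambler at fixed odds. This is already forced by an arbitrarily short segment of almost any line. With $k$ assets it is also forced by any spanning family with more than $\binom{k}{\lfloor k/2\rfloor}$ members, and this number is optimal.
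\end{abstract}

\section{INTRODUCTION}

In the horse race of Kelly \cite{Kelly}, a gambler who bets according to $Q$ when the distribution is $P$ loses the information divergence $D(P\Vert Q)$ in growth rate. Barron and Cover \cite{BarronCover} proved that on a general stock market this loss, the regret, is at most $D(P\Vert Q)$. When the regret is exactly $c\cdot D(P\Vert Q)$, information is converted into growth at the fixed rate $c$. This paper is about when such a rate exists and which values it can take.

The closest earlier work is by Harremo\"es. He proved that the market must be a horse race, apart from dominated assets, if the regret equals information divergence \cite{H15}, if it is proportional to information divergence \cite{H16}, or even if it is positive whenever $P\neq Q$ \cite{H17}. Proportionality is of special interest because on three or more letters it is equivalent to a sufficiency condition on a Bregman divergence \cite{Jiao,H17}. For markets driven by Brownian motion, Sharma \cite{Sharma} has recently expressed the regret as a divergence between path measures.

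The hypotheses of the three theorems of Harremo\"es concern all distributions, and the proofs use distributions concentrated on very few outcomes. An investor normally has a statistical model that is far smaller than the whole simplex and contains no such distributions. We therefore consider an arbitrary family of strictly positive distributions, in a market with $k$ assets and $n$ outcomes.

Our first main result, Theorem~\ref{thm:main}, shows that a small part of the simplex is enough. Proportionality with $c>0$ forces $c=1$, and payoffs as in a horse race throughout the family, in each of three cases. The first is that the Hausdorff dimension of the family and the dimension of its affine hull add up to more than $n-1$. The second is that the family contains infinitely many points of a line along which no two disjoint non-empty events have proportional probabilities. The third is that the family spans $\mathbb{R}^{n}$ and has more than $\binom{k}{\lfloor k/2\rfloor}$ members. The theorem of \cite{H16} follows from any one of these cases.

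Our second main result, Theorem~\ref{thm:rates}, determines all possible rates for every $n$ and every dimension $d\geq1$. Between the range $n\leq2d$, where $c=1$, and the range $n\geq2d+2$, where every rate in $(0,1]$ occurs, there is a critical case with exactly one additional rate, namely $1/2$. We also classify the proportional markets when the family consists of the mixtures of $k$ distributions with disjoint supports.

Our methods have several precedents. The factorization of a distribution into a payoff and a price underlies the entropy splitting of Csisz\'ar et al.\ \cite{CKLMS}. Orders of vanishing of the solutions to such equations are studied in likelihood geometry \cite{Agostini,Ardila}, and the null sets in Section~\ref{sec:anc} are a form of resonance for hyperplane arrangements \cite{CDFV}. The exponents $0,1/2,1$ in Lemma~\ref{lem:boundary} are the counterparts of those known for central paths of degenerate complementarity problems \cite{MT}. We prove the versions that we need.

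\section{PORTFOLIO THEORY}

A \emph{market} consists of $n\geq2$ distinct non-zero price relative vectors in $[0,\infty)^{k}$, called \emph{outcomes}. They are the rows of a matrix $X$, whose columns are the \emph{assets}. A \emph{portfolio} is a probability vector $b\in\mathbb{R}^{k}$, and its payoff is $Xb$. Products, quotients, powers and logarithms of vectors are taken coordinatewise. We write $e_{i}$ for the basis vectors, $\mathbf{1}=(1,\dots,1)$, and $\Delta$ for the set of strictly positive distributions on the outcomes.

The growth rate is $W(b,P)=\ip{P}{\log Xb}$. For $P\in\Delta$ let $b_{P}$ be a portfolio that maximizes it. By strict concavity the optimal payoff is unique, so the positive vectors
\[
w(P)=Xb_{P},\qquad q(P)=P/w(P)
\]
are well defined, and by compactness they are continuous in $P$. The Kuhn--Tucker conditions \cite{CT} state that a portfolio $b$ with $Xb>0$ is optimal for $P$ if and only if
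\begin{equation}
\ip{Xb'}{P/(Xb)}\leq1\quad\text{for all portfolios }b'.\label{eq:KT}
\end{equation}
Equality then holds whenever the support of $b'$ is contained in that of $b$. The \emph{regret} is
\begin{align*}
R(P,Q) & =W(b_{P},P)-W(b_{Q},P)\\
 & =\ip{P}{\log w(P)-\log w(Q)}.
\end{align*}

\begin{defn}
Let $\M\subseteq\Delta$ and $c>0$. The market has \emph{rate} $c$ on $\M$ if $R(P,Q)=c\cdot D(P\Vert Q)$ for all $P,Q\in\M$. It is a \emph{Kelly market on} $\M$ if there is a positive vector of odds $o$ such that $\ip{Xb}{\mathbf{1}/o}\leq1$ for all portfolios $b$, and $w(P)=oP$ for all $P\in\M$.
\end{defn}

Thus, in a Kelly market on $\M$, every portfolio is dominated by a bet in one fixed horse race, and for $P\in\M$ the optimal portfolio reproduces Kelly's bet in that race. By (\ref{eq:KT}) this happens exactly when $q$ is constant on $\M$. The next inequality is from \cite{BarronCover}, and its equality case appears in the appendix of \cite{H15}.

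\begin{prop}\label{prop:BC}
We have $R(P,Q)\leq D(P\Vert Q)$, with equality if and only if $q(P)=q(Q)$. Hence a market has rate $1$ on $\M$ if and only if it is a Kelly market on $\M$.
\end{prop}
\begin{IEEEproof}
By $-\log x\geq1-x$ and (\ref{eq:KT}),
\begin{align*}
D(P\Vert Q)-R(P,Q) & =-\ip{P}{\log\left(q(Q)/q(P)\right)}\\
 & \geq1-\ip{w(P)}{q(Q)}\geq0.
\end{align*}
The first inequality is strict unless $q(P)=q(Q)$, and in that case the left side is zero.
\end{IEEEproof}

In particular $c\leq1$ as soon as $\M$ has two members.

\begin{example}
The market with outcomes $(2,1/2)$ and $(1/2,2)$, taken from \cite{H17}, is a Kelly market on $\{(1-t,t):1/5\leq t\leq4/5\}$ with odds $(5/2,5/2)$. Neither asset is a \emph{gambling asset}, i.e.\ one that pays in a single outcome. For a restricted family the horse race must therefore be recognized from the optimal payoffs, as in our definition.
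\end{example}

For open families the strictness theorem of \cite{H17} has a local version with a short proof.

\begin{prop}\label{prop:strict}
If $\M$ is open in $\Delta$ and connected, and $R(P,Q)>0$ for all distinct $P,Q\in\M$, then the market is a Kelly market on $\M$.
\end{prop}
\begin{IEEEproof}
Let $P\in\M$. The equation $\ip{w(P)}{q}=1$ defines a face of the polytope $\{q\geq0:X^{T}q\leq\mathbf{1}\}$, and this face contains $q(P)$. If it had other points, it would have a point $q'\neq q(P)$ so close to $q(P)$ that $Q=w(P)q'\in\M$. By (\ref{eq:KT}), $b_{P}$ would be optimal for $Q$, giving $R(P,Q)=0$. So $q(P)$ is a vertex. The continuous function $q$ thus takes finitely many values on $\M$ and is constant there.
\end{IEEEproof}

On thinner families this argument fails, and we shall work with the function
\[
\Gamma(P)=\log w(P)-c\log P.
\]

\begin{lem}\label{lem:span}
The market has rate $c$ on $\M$ if and only if $\ip{u}{\Gamma}$ is constant on $\M$ for every $u$ in the linear span of $\M$.
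\end{lem}
\begin{IEEEproof}
This follows from the identity $R(P,Q)-cD(P\Vert Q)=\ip{P}{\Gamma(P)-\Gamma(Q)}$.
\end{IEEEproof}

We also record that, by Jensen's inequality,
\begin{equation}
\ip{Q}{(P/Q)^{c}}<1\quad\text{if }0<c<1\text{ and }P\neq Q.\label{eq:Jensen}
\end{equation}

\section{OPTIMIZATION}

The optimal payoff is not a smooth function of $P$, because the set of assets in use changes. We split $\Delta$ accordingly and extend each piece by allowing short sales. Two standard facts will be needed.
\begin{itemize}
\item[(A)] The zero set of a non-zero real analytic function on a connected open subset of $\mathbb{R}^{m}$ has Hausdorff dimension at most $m-1$ \cite{Mityagin}.
\item[(B)] An analytic semialgebraic function on a bounded open interval is algebraic and has a Puiseux expansion at each end point. Its derivative is of the same kind, and it has finitely many zeros unless it vanishes identically \cite{BCR}.
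\end{itemize}

For a set $J$ of assets let $\Delta_{J}$ be the set of $P\in\Delta$ that have an optimal portfolio with support $J$. These finitely many sets cover $\Delta$, and we only consider $J$ with $\Delta_{J}\neq\emptyset$. Let $H_{J}\subseteq\mathbb{R}^{n}$ be the affine hull of the assets in $J$.

\begin{lem}\label{lem:piece}
There is a positive, analytic and semialgebraic map $w^{J}:\Delta\to H_{J}$ that equals $w$ on $\Delta_{J}$ and for which $q^{J}(P)=P/w^{J}(P)$ satisfies
\begin{equation}
\ip{h}{q^{J}(P)}=1\quad\text{for all }h\in H_{J},\ P\in\Delta.\label{eq:dual}
\end{equation}
If $0<c<1$, then $\Gamma^{J}(P)=\log w^{J}(P)-c\log P$ is an immersion of $\Delta$.
\end{lem}
\begin{IEEEproof}
Take $Q\in\Delta_{J}$. The equality case of (\ref{eq:KT}) gives $\ip{h}{q(Q)}=1$ on $H_{J}$. So the positive part of $H_{J}$ is bounded, and it contains $w(Q)$. For $P\in\Delta$ the strictly concave function $\ip{P}{\log h}$ therefore has a unique maximizer $h=w^{J}(P)$ on this part.

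Let the columns of $B$ be a basis of the direction space of $H_{J}$. The maximizer is the only positive $h\in H_{J}$ with $B^{T}(P/h)=0$. This description is semialgebraic, it implies (\ref{eq:dual}), and it is satisfied by $w(P)$ when $P\in\Delta_{J}$. The Jacobian $-B^{T}\operatorname{diag}(P/h^{2})B$ is invertible, so $w^{J}$ is analytic.

Let a dot denote differentiation along a tangent vector $v\neq0$ at $P$, and put $\alpha=\dot{w}^{J}/w^{J}$ and $\beta=\dot{q}^{J}/q^{J}$. Then $\alpha+\beta=v/P\neq0$, and (\ref{eq:dual}) gives $\ip{P}{\alpha\beta}=\ip{\dot{w}^{J}}{\dot{q}^{J}}=0$. Since $\dot{\Gamma}^{J}=(1-c)\alpha-c\beta$, we get
\[
\ip{P}{(\dot{\Gamma}^{J})^{2}}=(1-c)^{2}\ip{P}{\alpha^{2}}+c^{2}\ip{P}{\beta^{2}}>0.
\]
Hence the derivative of $\Gamma^{J}$ is injective.
\end{IEEEproof}

By a \emph{line} we mean a family $P_{t}=P_{0}+tv$, $t\in\mathbb{R}$, with $v\neq0$ and $\sum v_{i}=0$, that meets $\Delta$. The set $I=\{t:P_{t}\in\Delta\}$ is a bounded open interval. We speak of a \emph{$(J,c)$-line} if, for every $s\in\mathbb{R}$, the function $t\mapsto\ip{P_{s}}{\Gamma^{J}(P_{t})}$ is constant on $I$. On such a line we abbreviate $w(t)=w^{J}(P_{t})$ and $q(t)=q^{J}(P_{t})$, so that
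\begin{equation}
\ip{w(s)}{q(t)}=1\quad\text{for all }s,t\in I.\label{eq:bilinear}
\end{equation}

\begin{lem}\label{lem:line}
If the market has rate $c$ on infinitely many points of a line, then it is a $(J,c)$-line for some $J$.
\end{lem}
\begin{IEEEproof}
Infinitely many of the points lie in one set $\Delta_{J}$, and every $P_{s}$ is in their span. By Lemma~\ref{lem:span} the function $t\mapsto\ip{P_{s}}{\Gamma^{J}(P_{t})}$ takes one value infinitely often. Its derivative is analytic and semialgebraic and has infinitely many zeros by Rolle's theorem. By (B) the derivative vanishes on $I$.
\end{IEEEproof}

We can now follow the line to the boundary of the simplex, even if the original family stays far from it. There the rate can be read off.

\begin{lem}\label{lem:boundary}
Parametrize a $(J,c)$-line so that $0$ is the left end point of $I$, and let $Z=\{i:P_{0}(i)=0\}$. Then there are numbers $\nu_{i}\in\{0,1/2,1\}$ such that
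\[
c=\frac{\sum_{i\in Z}v_{i}\nu_{i}}{\sum_{i\in Z}v_{i}}.
\]
In particular $c\in\{1/2,1\}$ if $Z$ has only one element.
\end{lem}
\begin{IEEEproof}
The set $Z$ is non-empty and $v_{i}>0$ on $Z$. Fixing one argument in (\ref{eq:bilinear}) shows that $w$ and $q$ are bounded. By (B) we have $w_{i}(t)\sim\kappa_{i}t^{\nu_{i}}$ with $\kappa_{i}>0$ as $t\downarrow0$. Since $w_{i}q_{i}=P_{t}(i)$, we get $0\leq\nu_{i}\leq1$ on $Z$ and $\nu_{i}=0$ off $Z$. For $i\notin Z$ write
\[
w_{i}(t)=\kappa_{i}\left(1+\theta_{i}t^{\mu}+o(t^{\mu})\right),
\]
where the common exponent $\mu\in(0,1/2]$ is chosen so that either $\mu=1/2$ or some $\theta_{i}\neq0$. As $t=o(t^{\mu})$,
\[
q_{i}(t)=\frac{P_{0}(i)}{\kappa_{i}}\left(1-\theta_{i}t^{\mu}+o(t^{\mu})\right).
\]
Fix $\lambda\in(0,1)$. By (\ref{eq:bilinear}),
\[
\ip{w(t)-w(\lambda t)}{q(t)-q(\lambda t)}=0.
\]
With $\Theta=\sum_{i\notin Z}P_{0}(i)\theta_{i}^{2}$ this becomes
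\begin{multline*}
t\sum_{i\in Z}v_{i}(1-\lambda^{\nu_{i}})(1-\lambda^{1-\nu_{i}})+o(t)\\
=t^{2\mu}(1-\lambda^{\mu})^{2}\Theta+o(t^{2\mu}).
\end{multline*}
If $\mu<1/2$ then $\Theta>0$ and the right side is not $O(t)$. Hence $\mu=1/2$, and for all $\lambda\in(0,1)$
\[
\sum_{i\in Z}v_{i}(1+\lambda-\lambda^{\nu_{i}}-\lambda^{1-\nu_{i}})=\Theta(1+\lambda-2\lambda^{1/2}).
\]
A power $\lambda^{\nu_{i}}$ with $\nu_{i}\notin\{0,1/2,1\}$ would have a negative coefficient on the left and would be absent on the right. Distinct powers are linearly independent, so there is no such $\nu_{i}$. Finally, as $v=P_{1}-P_{0}$, the function
\[
\ip{v}{\Gamma^{J}(P_{t})}=\sum_{i\in Z}v_{i}(\nu_{i}-c)\log t+O(1)
\]
is constant, and the coefficient of $\log t$ must vanish.
\end{IEEEproof}

\section{ANCILLARITY}\label{sec:anc}

\begin{defn}
Two disjoint non-empty sets of outcomes $A$ and $B$ form an \emph{ancillary pair} for a line if $P_{t}(A)/P_{t}(B)$ is constant on $I$. A line without ancillary pairs is \emph{generic}.
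\end{defn}

For an ancillary pair, once we know that $A\cup B$ has occurred we learn nothing more about $t$ by being told which of the two it was. The line through $P$ and $Q$ is generic unless one of the finitely many equations $P(A)Q(B)=P(B)Q(A)$ holds. So it is generic for all $(P,Q)$ in an open set of full measure.

\begin{lem}\label{lem:generic}
A $(J,c)$-line with $0<c<1$ has an ancillary pair.
\end{lem}
\begin{IEEEproof}
Assume that the line is generic. By (B) the functions $t,w_{1},\dots,w_{n}$ generate a finite extension of $\mathbb{C}(t)$. Such an extension is the field of meromorphic functions on a compact connected Riemann surface $C$ \cite{Forster}. It contains $p_{i}=P_{0}(i)+tv_{i}$ and $q_{i}=p_{i}/w_{i}$. The affine equations that express $w\in H_{J}$, and the equations (\ref{eq:dual}) for $q$, are identities in this field. Therefore
\begin{equation}
\ip{w(x)}{q(x')}=1\label{eq:surface}
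\end{equation}
for all $x,x'\in C$ outside a finite set. Likewise the definition of a $(J,c)$-line gives the identity of meromorphic differentials
\[
\sum_{i}P_{s}(i)\left(\frac{dw_{i}}{w_{i}}-c\frac{dp_{i}}{p_{i}}\right)=0,
\]
where we fix some $s\in I$. Let $x\in C$ and $m_{i}=\ord_{x}w_{i}$. Taking residues at $x$ we get
\begin{equation}
\sum_{i}P_{s}(i)m_{i}=c\sum_{i}P_{s}(i)\ord_{x}p_{i}.\label{eq:residue}
\end{equation}
We claim that this holds term by term:
\begin{equation}
m_{i}=c\ord_{x}p_{i}\quad\text{for all }i.\label{eq:orders}
\end{equation}

Put $u=P_{0}+t(x)v\in\mathbb{C}^{n}$ if $t(x)$ is finite, and $u=v$ otherwise. Call a non-empty set $A$ \emph{null} if $\sum_{i\in A}u_{i}=0$. The probabilities of two null sets are non-zero affine functions of $t$ that either have a common zero or are both constant, so they are proportional. By genericity two null sets cannot be disjoint. Nor can one be a proper subset of another, since the difference would be null.

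Let $z$ be a local coordinate centered at $x$, and let $0<\lambda<1$. For small $z\neq0$, (\ref{eq:surface}) gives
\[
\sum_{i}p_{i}(z)\frac{w_{i}(\lambda z)}{w_{i}(z)}=1.
\]
Let $z\to0$, after division by $t(z)$ if $t(x)=\infty$. We find that $\sum_{i}u_{i}\lambda^{m_{i}}$ does not depend on $\lambda$. So for each $m\neq0$ the set $\{i:m_{i}=m\}$ is empty or null. Consequently either all $m_{i}$ vanish, or they have a common non-zero value on a null set $A$ and vanish off $A$. There are three cases.

\emph{1) $t(x)=\infty$.} The set of all outcomes is null, so it is the only null set. Hence all $m_{i}$ are equal. Also no $v_{i}$ is zero, so all $\ord_{x}p_{i}$ are equal. Now (\ref{eq:residue}) gives (\ref{eq:orders}).

\emph{2) $t(x)$ is finite and no $u_{i}$ is zero.} Then all $\ord_{x}p_{i}$ vanish. Since $P_{s}>0$, (\ref{eq:residue}) rules out a set $A$, and all $m_{i}$ vanish.

\emph{3) $t(x)$ is finite and $u_{j}=0$.} Then $\{j\}$ is null, so it is the only null set. Hence $m_{i}=\ord_{x}p_{i}=0$ for $i\neq j$, and (\ref{eq:residue}) gives (\ref{eq:orders}) for $i=j$.

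By (\ref{eq:orders}), $\log|w_{i}|-c\log|p_{i}|$ extends to a harmonic function on $C$ and is constant. Thus $dw_{i}/w_{i}=c\,dp_{i}/p_{i}$, and $w(s)/w(t)=(P_{s}/P_{t})^{c}$ for $t\in I$. Now (\ref{eq:bilinear}) reads $\ip{P_{t}}{(P_{s}/P_{t})^{c}}=1$, which contradicts (\ref{eq:Jensen}).
\end{IEEEproof}

\section{SUFFICIENCY}

Ancillary pairs arise naturally when the family has a non-trivial sufficient statistic, and this is where we find rates below $1$. Let $k\geq2$ and divide the outcomes into $k$ non-empty \emph{regimes}, as many as there are assets. Let $\rho_{a}$ be a distribution whose support is regime $a$, and let $\mathcal{S}$ be the family of mixtures $P^{y}=\sum_{a}y_{a}\rho_{a}$, where $y$ is a strictly positive probability vector. The family is convex of dimension $k-1$. The regime is sufficient for it, and $D(P^{y}\Vert P^{y'})=D(y\Vert y')$. We call an outcome \emph{flat} if it is a multiple of $\mathbf{1}$.

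\begin{thm}\label{thm:regime}
A market with $k$ assets and $k$ regimes has rate $c$ on $\mathcal{S}$ if and only if there are constants $\gamma_{a}$ and a map $f=(f_{1},\dots,f_{k})$ of the simplex of portfolios onto itself such that each $f_{a}$ is a product of affine functions and
\begin{equation}
W(b,\rho_{a})=c\log f_{a}(b)+\gamma_{a}.\label{eq:regime}
\end{equation}
In that case $c\cdot\deg f_{a}$ is the $\rho_{a}$-probability of a non-flat outcome, the degree being taken on the hyperplane $\sum b_{j}=1$. In particular $1/c$ is an integer if some regime has no flat outcome.
\end{thm}
\begin{IEEEproof}
Given $f$, we have $W(b,P^{y})=c\ip{y}{\log f(b)}+\ip{y}{\gamma}$. This is maximal exactly when $f(b)=y$, so the regret is $cD(y\Vert y')$.

Conversely, assume rate $c$ and let $b^{y}$ be optimal for $P^{y}$. Lemma~\ref{lem:span} with $u=\rho_{a}$ gives $W(b^{y},\rho_{a})=c\log y_{a}+\gamma_{a}$ for some constant $\gamma_{a}$. Define $f$ by (\ref{eq:regime}), so that $f(b^{y})=y$. The map $f$ is continuous on the simplex and analytic on the convex set $U=\{b\in\mathbb{R}^{k}:\sum b_{j}=1,\ Xb>0\}$. A locally Lipschitz map does not increase Hausdorff dimension, so the points $b^{y}$ form a set of dimension $k-1$. By (A), $\sum_{a}f_{a}=1$ on $U$. By continuity and compactness, $f$ maps the simplex onto itself.

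Collecting proportional outcomes we can write
\[
f_{a}=\kappa_{a}\prod_{j}\ell_{j}^{\eta_{aj}},\qquad\kappa_{a}>0,\ \eta_{aj}\geq0,
\]
where the $\ell_{j}$ are non-constant and pairwise non-proportional affine functions on the hyperplane. Here $c\sum_{j}\eta_{aj}$ is the $\rho_{a}$-probability of a non-flat outcome. Fix $j$. In the complexified hyperplane, take a loop based in $U$ along which $\ell_{j}$ winds once around zero and the other factors have winding number zero. Analytic continuation of $\sum_{a}f_{a}=1$ along the loop gives $\sum_{a}\zeta_{a}f_{a}=1$ on $U$, where $\zeta_{a}=\exp(2\pi\mathrm{i}\eta_{aj})$. Evaluation at $b^{y}$ gives $\sum_{a}\zeta_{a}y_{a}=1$ for all $y$. So every $\zeta_{a}$ is $1$, and every $\eta_{aj}$ is an integer.
\end{IEEEproof}

\begin{example}\label{ex:refund}
Let $0<c<1$. In regime $a$ let the outcome be $e_{a}$ with probability $c$ and flat otherwise, with different flat vectors in different regimes. This is a race that may be called off. Equation (\ref{eq:regime}) holds with $f(b)=b$, so the rate is $c$. By using enough flat vectors we obtain any $n\geq2k$.
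\end{example}

\begin{example}\label{ex:half}
For $a<k$ let regime $a$ consist of the two equally likely outcomes
\[
e_{a}\quad\text{and}\quad e_{a}+2(e_{a+1}+\dots+e_{k}),
\]
and let regime $k$ consist of $e_{k}$ alone, so that $n=2k-1$. With $x_{a}=b_{a}+\dots+b_{k}$ and $x_{k+1}=0$ we have
\[
W(b,\rho_{a})=\tfrac{1}{2}\log\left(x_{a}^{2}-x_{a+1}^{2}\right)
\]
for all $a$. The functions $f_{a}=x_{a}^{2}-x_{a+1}^{2}$ are non-negative and sum to $1$, and $f(b)=y$ is solved by $x_{a}=(y_{a}+\dots+y_{k})^{1/2}$. So the rate is $1/2$. This market has no flat outcome, no dominated asset and no gambling asset.
\end{example}

\begin{example}
Every rate $1/m$ occurs without flat outcomes. Let $k=2$, $x=b_{1}+b_{2}\cos(\pi/m)$, and $f_{1,2}=(1\pm T_{m}(x))/2$, where $T_{m}$ is the Chebyshev polynomial. Since $T_{m}$ increases from $-1$ to $1$ on $[\cos(\pi/m),1]$, $f$ maps the simplex onto itself. Each $f_{a}$ has $m$ real roots, counted with multiplicity, and none in the interior of this interval. So $f_{a}$ is a product of $m$ linear forms in $b$ with non-negative coefficients. In regime $a$ choose one of the $m$ coefficient vectors uniformly. The regimes are disjoint because $f_{1}$ and $f_{2}$ have no common root, and (\ref{eq:regime}) holds with $c=1/m$.
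\end{example}

\section{PROPORTIONAL REGRET}

We return to arbitrary families. The \emph{dimension} of $\M\subseteq\Delta$ will mean its Hausdorff dimension rounded up to an integer. For convex sets and smooth manifolds this is the usual dimension.

\begin{thm}\label{thm:main}
Assume that a market with $k$ assets and $n$ outcomes has rate $c>0$ on $\M\subseteq\Delta$. Let $d$ be the dimension of $\M$ and $r$ the dimension of its affine hull. Each of the following conditions implies that $c=1$ and that the market is a Kelly market on $\M$.
\begin{enumerate}
\item $d+r\geq n$.
\item $\M$ contains infinitely many points of a generic line.
\item $r=n-1$ and $\M$ has more than $\binom{k}{\lfloor k/2\rfloor}$ members.
\end{enumerate}
\end{thm}
\begin{IEEEproof}
Each condition implies that $\M$ has at least two members. By Proposition~\ref{prop:BC} it is enough to assume $0<c<1$ and show that all three conditions fail.

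1) The span of $\M$ has dimension $r+1$. By Lemma~\ref{lem:span}, $\Gamma(\M)$ lies in an affine space of dimension $n-1-r$. On $\M\cap\Delta_{J}$ the map $\Gamma$ agrees with $\Gamma^{J}$, which is an immersion by Lemma~\ref{lem:piece} and therefore locally bi-Lipschitz. So $\M$ is a countable union of sets of Hausdorff dimension at most $n-1-r$, and $d+r\leq n-1$.

2) By Lemmas~\ref{lem:line} and \ref{lem:generic}, any line that contains infinitely many points of $\M$ has an ancillary pair.

3) If $r=n-1$, then $\Gamma$ is constant on $\M$ by Lemma~\ref{lem:span}. Thus $w(P)/w(Q)=(P/Q)^{c}$ on $\M$, and (\ref{eq:Jensen}) gives $\ip{w(P)}{q(Q)}<1$ for distinct $P,Q\in\M$. By the equality case of (\ref{eq:KT}), the support of $b_{P}$ is not contained in that of $b_{Q}$. The supports are therefore distinct and form an antichain of subsets of a $k$-element set. By Sperner's theorem \cite{Sperner} such an antichain has at most $\binom{k}{\lfloor k/2\rfloor}$ members.
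\end{IEEEproof}

\begin{thm}\label{thm:rates}
Let $1\leq d\leq n-1$. The set of rates $c>0$ that occur for some market with $n$ outcomes on some family $\M\subseteq\Delta$ of dimension $d$ is
\[
\begin{cases}
\{1\} & \text{if }n\leq2d,\\
\{1/2,1\} & \text{if }n=2d+1,\\
(0,1] & \text{if }n\geq2d+2.
\end{cases}
\]
Each of these rates occurs on a convex family.
\end{thm}
\begin{IEEEproof}
A horse race has rate $1$ on every family. The other listed rates are attained in Examples~\ref{ex:refund} and \ref{ex:half} with $k=d+1$.

Now assume rate $c\neq1$ on $\M$, so that $c<1$. Since $d\leq r$, Theorem~\ref{thm:main} gives $2d\leq d+r\leq n-1$. It remains to prove that $c=1/2$ when $n=2d+1$.

In this case $r=d$. Let $S$ be the intersection of $\Delta$ with the affine hull of $\M$. For some $J$ the set $\M\cap\Delta_{J}$ has Hausdorff dimension greater than $d-1$. For $u$ in the span of $\M$, the analytic function $\ip{u}{\Gamma^{J}}$ is constant on this set by Lemma~\ref{lem:span}, and hence on $S$ by (A). So every line through two points of $S$ is a $(J,c)$-line.

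The closure of $S$ is a polytope of dimension $d$, so it has at least $d+1$ facets. For a facet $F$ let $Z_{F}$ be the non-empty set of outcomes whose probability vanishes on $F$. These sets are pairwise disjoint, because an affine function that vanishes on two different facets vanishes on $S$. As $n<2(d+1)$, some $Z_{F}$ has only one element. Take the line from a point $P_{0}$ in the relative interior of this facet to a point of $S$. The coordinates that vanish at $P_{0}$ are exactly those in $Z_{F}$. Lemma~\ref{lem:boundary} gives $c=1/2$.
\end{IEEEproof}

For $\M=\Delta$ we recover the theorem of \cite{H16}.

\begin{cor}
If the market has a rate $c>0$ on $\Delta$, then $c=1$, the market contains gambling assets $o_{1}e_{1},\dots,o_{n}e_{n}$, and every asset is dominated by a portfolio of these.
\end{cor}
\begin{IEEEproof}
By Theorem~\ref{thm:main}, $c=1$ and $w(P)=oP$ on $\Delta$. The set of payoffs is closed, so some portfolio pays $o_{i}e_{i}$. Each asset in this portfolio pays nothing outside outcome $i$ and at most $o_{i}$ in outcome $i$, and so it equals $o_{i}e_{i}$. The inequality $\ip{Xb}{\mathbf{1}/o}\leq1$ gives the domination.
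\end{IEEEproof}

\begin{cor}\label{cor:ratio}
Assume that the market has rate $c>0$ on the segment between distinct $P,Q\in\Delta$. If the likelihood ratio $P/Q$ attains its maximum at a single outcome, then $c\in\{1/2,1\}$.
\end{cor}
\begin{IEEEproof}
When the segment is prolonged beyond $Q$, the first probabilities to vanish are those for which $P/Q$ is maximal. Apply Lemmas~\ref{lem:line} and \ref{lem:boundary}.
\end{IEEEproof}

Example~\ref{ex:half} has $d+r=n-1$, so the first condition in Theorem~\ref{thm:main} is sharp. It also shows that genericity cannot be dropped from the second condition. The last example shows that the number in the third condition is optimal for every $k\geq2$ and every $c\in(0,1)$.

\begin{example}
Let $n=k$ and let the outcomes be $\mathbf{1}+e_{i}$, so that $Xb=\mathbf{1}+b$. For each set $T$ of $\lfloor k/2\rfloor$ assets let $b_{T}$ be uniform on $T$, and put $P_{T}=(\mathbf{1}+b_{T})^{1/c}/N$. The normalizing constant $N$ does not depend on $T$. The vector $P_{T}/(Xb_{T})$ takes its maximal value on all of $T$, so $b_{T}$ is optimal for $P_{T}$ by (\ref{eq:KT}). Hence $\Gamma(P_{T})$ does not depend on $T$, and the market has rate $c$ on these $\binom{k}{\lfloor k/2\rfloor}$ distributions. Their differences include a non-zero multiple of each $e_{i}-e_{j}$ with $i\neq j$, so $r=n-1$.
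\end{example}

\section{CONCLUSION}

In a finite market, a fixed positive rate of exchange between information and growth identifies Kelly gambling from very little evidence. A short generic segment is enough, and so is a sufficiently large finite spanning family. Other rates do exist, but only on families of dimension at most $(n-1)/2$, and at that dimension the only other rate is $1/2$. For mixtures of $k$ disjoint regimes with $k$ assets, all rates come from polynomial maps of the simplex onto itself whose coordinates split into affine factors.

We have not characterized the lines on which a rate below $1$ is possible. An ancillary pair is necessary, and in all our examples on lines there is even a pair of single outcomes. When all the likelihood ratios are distinct, Corollary~\ref{cor:ratio} leaves only the rates $1/2$ and $1$, and we do not know whether $1/2$ can occur.

\begin{thebibliography}{99}

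\bibitem{Kelly} J.~L. Kelly, ``A new interpretation of information rate,'' \emph{Bell Syst. Tech. J.}, vol.~35, pp.~917--926, 1956.

\bibitem{BarronCover} A.~R. Barron and T.~M. Cover, ``A bound on the financial value of information,'' \emph{IEEE Trans. Inf. Theory}, vol.~34, pp.~1097--1100, 1988.

\bibitem{H15} P.~Harremo\"es, ``Proper scoring and sufficiency,'' arXiv:1507.07089, 2015.

\bibitem{H16} P.~Harremo\"es, ``Sufficiency on the stock market,'' arXiv:1601.07593, 2016.

\bibitem{H17} P.~Harremo\"es, ``Divergence and sufficiency for convex optimization,'' \emph{Entropy}, vol.~19, art.~206, 2017, arXiv:1701.01010.

\bibitem{Jiao} J.~Jiao, T.~Courtade, A.~No, K.~Venkat, and T.~Weissman, ``Information measures: the curious case of the binary alphabet,'' \emph{IEEE Trans. Inf. Theory}, vol.~60, pp.~7616--7626, 2014.

\bibitem{Sharma} A.~S. Sharma, ``Objective and subjective entropy measures of portfolio suboptimality,'' arXiv:2607.09505, 2026.

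\bibitem{CKLMS} I.~Csisz\'ar, J.~K\"orner, L.~Lov\'asz, K.~Marton, and G.~Simonyi, ``Entropy splitting for antiblocking corners and perfect graphs,'' \emph{Combinatorica}, vol.~10, pp.~27--40, 1990.

\bibitem{Agostini} D.~Agostini, T.~Brysiewicz, C.~Fevola, L.~K\"uhne, B.~Sturmfels, and S.~Telen, ``Likelihood degenerations,'' \emph{Adv. Math.}, vol.~414, art.~108863, 2023.

\bibitem{Ardila} F.~Ardila-Mantilla, C.~Eur, and R.~Penaguiao, ``The tropical critical points of an affine matroid,'' arXiv:2212.08173, 2022.

\bibitem{CDFV} D.~Cohen, G.~Denham, M.~Falk, and A.~Varchenko, ``Critical points and resonance of hyperplane arrangements,'' \emph{Canad. J. Math.}, vol.~63, pp.~1038--1057, 2011.

\bibitem{MT} R.~D.~C. Monteiro and T.~Tsuchiya, ``Limiting behavior of the derivatives of certain trajectories associated with a monotone horizontal linear complementarity problem,'' \emph{Math. Oper. Res.}, vol.~21, pp.~793--814, 1996.

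\bibitem{CT} T.~M. Cover and J.~A. Thomas, \emph{Elements of Information Theory}. Wiley, 1991.

\bibitem{Mityagin} B.~S. Mityagin, ``The zero set of a real analytic function,'' \emph{Math. Notes}, vol.~107, pp.~529--530, 2020.

\bibitem{BCR} J.~Bochnak, M.~Coste, and M.-F. Roy, \emph{Real Algebraic Geometry}. Springer, 1998.

\bibitem{Forster} O.~Forster, \emph{Lectures on Riemann Surfaces}. Springer, 1981.

\bibitem{Sperner} E.~Sperner, ``Ein Satz \"uber Untermengen einer endlichen Menge,'' \emph{Math. Z.}, vol.~27, pp.~544--548, 1928.

\end{thebibliography}

\end{document}
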